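\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pvec}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\UBH}{\textnormal{U-BH}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Positive dependence separates\\ deterministic and randomized FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

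\begin{document}
\maketitle

\begin{abstract}
We prove a constraint on every deterministic p-value procedure that controls the false discovery rate (FDR) at level $\alpha$ under positive regression dependence (PRDS), where null p-values are superuniform and may be discrete. On independent p-values, the numbers $V$ of false discoveries and $R$ of discoveries of such a procedure satisfy $V\le(1+\delta)\alpha R+C$ with probability at least $1-\varepsilon$. The constant $C$ depends only on $\varepsilon$ and $\delta$, and no symmetry or monotonicity is assumed. Thus the realized false discovery proportion is asymptotically controlled whenever $R\to\infty$. The proof shows that any event of probability at least $\varepsilon$ under independence becomes nearly certain under some PRDS law, once a bounded number of nulls are declared false. We use this to answer a question of Xu and Ramdas on whether randomization helps under positive dependence. In Gaussian two-groups models with weak signals, a randomized enlargement of the Benjamini--Hochberg procedure has strictly higher limiting power than every deterministic procedure valid under PRDS. In contrast, if validity is required only under independence, deterministic procedures match the limiting power of any randomized procedure in these models.
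\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe p-values $\Pvec=(P_1,\dots,P_K)$ for $K$ hypotheses, and let $\Ncal\subseteq[K]:=\{1,\dots,K\}$ index the true nulls. Null p-values are \emph{superuniform}: $\Prob(P_i\le u)\le u$ for $i\in\Ncal$ and $u\in[0,1]$. The false discovery proportion (FDP) and false discovery rate (FDR) of a discovery set $\Dcal\subseteq[K]$ are
\[
\FDP:=\frac{|\Dcal\cap\Ncal|}{|\Dcal|\vee1},\qquad \FDR:=\E[\FDP].
\]
A procedure is \emph{deterministic} if $\Dcal$ is a Borel function of $\Pvec$. It is \emph{randomized} if it may also use an independent uniform variable $U$.

The p-values are \emph{positively regression dependent on the subset} $\Ncal$ (PRDS) if, for each $i\in\Ncal$ and each increasing Borel set $E\subseteq[0,1]^K$, the map $u\mapsto\Prob(\Pvec\in E\mid P_i=u)$ is nondecreasing on the support of $P_i$. Fix $\alpha\in(0,1)$. We call a procedure \emph{PRDS-valid} if $\FDR\le\alpha$ for every $\Ncal$ and every law that is superuniform and PRDS on $\Ncal$. The main example is the Benjamini--Hochberg (BH) procedure \citep{bh,by}.

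\citet{xr} showed that one uniform variable improves several procedures that are valid under arbitrary dependence. They asked whether the best randomized procedure is strictly more powerful than the best deterministic one, and conjectured that randomization does not help BH under positive dependence. BH itself has deterministic improvements \citep{sg,goeman,anchored}. What remains of the conjecture is therefore whether, under PRDS, randomization achieves anything that no deterministic procedure can.

The difficulty is that a deterministic procedure can try to make its own coin. For instance, it can use the parity of the number of p-values below $1/2$, or a hash of their digits. For independent uniform p-values, such a coin works very well. PRDS appears to protect the coin, because it imposes an inequality for every null and every increasing set, and so leaves little room for dependence that is tailored to a hash function. A separation has to defeat every coin of this kind.

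We show that PRDS laws can defeat all of them. Take any event whose probability under independence is at least $\varepsilon$. After declaring a bounded number of hypotheses false, we can find a law that is exactly PRDS on the remaining nulls and makes the event nearly certain. Hence a deterministic PRDS-valid procedure cannot offset a large FDP on some data sets by a small FDP on others. With many discoveries and independent p-values, its guarantee in expectation becomes a guarantee in probability. Randomized procedures are not bound in this way.

\paragraph{A note on the model.}
Our procedures see only the p-values, so seeds obtained from other features of the raw data count as external randomness. The laws that we construct have discrete, superuniform nulls. These belong to the usual model for the BH guarantee, but our results make no claim about procedures that are valid only for exactly uniform nulls. Some authors define PRDS by conditioning on $P_i\le u$. That gives a larger class of laws, so our bounds also apply to procedures valid under that definition.

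\subsection{Summary of contributions}

\begin{enumerate}
\item \textit{PRDS laws can imitate conditioning.} Every event of probability at least $\varepsilon$ under independence has probability at least $1/(1+\delta)$ under a law that is superuniform and PRDS on all but $C(\varepsilon,\delta)$ of the original nulls (Theorem~\ref{thm:cond}). The constant does not depend on $K$ or on the event.

\item \textit{Deterministic FDR control implies FDP control.} On independent p-values, every deterministic PRDS-valid procedure satisfies
\[
\Prob\big(|\Dcal\cap\Ncal|>(1+\delta)\alpha|\Dcal|+C(\varepsilon,\delta)\big)<\varepsilon
\]
(Theorem~\ref{thm:fdp}). This holds for every $K$, every number of false nulls and all alternative distributions. Our constant is polynomial in $1/(\varepsilon\delta)$, but much too large for numerical use.

\item \textit{Randomization improves BH beyond all deterministic procedures.} We give a randomized PRDS-valid procedure that retains every BH discovery. Consider a two-groups model with a regular decreasing alternative density and a fraction $\pi_1$ of false nulls. If BH rejects a limiting fraction at most $\alpha\pi_1/(1+\alpha)$ of the hypotheses, this procedure has strictly higher limiting power than every deterministic PRDS-valid procedure (Theorem~\ref{thm:sep}).

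\item \textit{There is no such gap under independence.} If validity is required only for independent p-values, then every randomized procedure has a deterministic counterpart with the same FDR guarantee and asymptotically the same power in all of these two-groups models (Theorem~\ref{thm:indep}).
\end{enumerate}

Sections~\ref{sec:cond}--\ref{sec:indep} treat these results in order. Two proofs are deferred to Appendix~\ref{sec:omitted}.

\subsection{Related work}

Under arbitrary dependence, \citet{bose} found the optimal randomized rule in a class that contains the procedures of \citet{xr}, and \citet{bai} treat randomized e-BH through a generalization of the e-closure principle \citep{closure}. Under PRDS, \citet{sg}, \citet{goeman} and \citet{anchored} construct deterministic uniform improvements of BH. Theorems~\ref{thm:fdp} and~\ref{thm:sep} apply to these three procedures and to any further deterministic improvement.

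Concentration of the FDP under independence is well understood for particular procedures \citep{gw,kr}. Those arguments use the form of the procedure, whereas ours uses only its validity. FDR control alone does not imply concentration, and FDR-optimal rules in the two-groups model can alternate between very small and very large discovery sets \citep{heller,nie}. PRDS counterexamples are known for particular adaptive and mirror procedures \citep{heesen,zhang}. Theorem~\ref{thm:cond} produces a counterexample from an arbitrary event.

Theorem~\ref{thm:cond} is an impossibility result for randomness extraction, in the spirit of \citet{sv}. Its proof adapts three ideas from the analysis of Boolean functions: the decision tree bound for monotone functions of \citet{os}, regularization by restrictions \citep{dstw}, and the principle that a monotone set grows quickly unless a few coordinates boost its probability \citep{friedgut,kllm}. We prove the versions that we need. Theorem~\ref{thm:indep} is related to the purification theorem of \citet{dww}, which requires finitely many atomless laws. Our proof uses a random table, as is standard in the theory of extractors \citep{tv}.

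\section{Positive dependence can imitate conditioning}\label{sec:cond}

Let $\lambda\ge1$ and $S\subseteq[K]$. We say that $\Pvec$ is \emph{$\lambda$-independent on $S$} if the variables $P_i$, $i\in S$, and the vector $(P_j)_{j\notin S}$ are mutually independent, and $\Prob(P_i\le u)\le\lambda u$ for all $i\in S$ and $u\in[0,1]$. Independent p-values are $1$-independent on $\Ncal$. The case $\lambda>1$ is used in Section~\ref{sec:sep}.

\begin{theorem}\label{thm:cond}
For $\varepsilon,\delta\in(0,1)$ there is a constant $C(\varepsilon,\delta)$, bounded by a polynomial in $1/(\varepsilon\delta)$, with the following property. Let $\Pvec$ be $\lambda$-independent on $S$, and let $A\subseteq[0,1]^K$ be a Borel set with $\Prob(\Pvec\in A)\ge\varepsilon$. Then there are a set $S'\subseteq S$ with $|S\setminus S'|\le C(\varepsilon,\delta)$ and a finitely supported law $Q$ on $[0,1]^K$ that is superuniform and PRDS on $S'$, such that
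\[
Q(A)\ge\frac1{(1+\delta)\lambda}.
\]
\end{theorem}

The proof first discretizes the p-values on a geometric grid. It then fixes a bounded number of coordinates and trims the lower tails of the others, so that conditioning on $A$ violates the PRDS inequalities only slightly. Finally, it mixes in a small amount of strongly dependent noise, which removes the violations exactly.

We use the following notation. Let $\nu=\bigotimes_i\nu_i$ be a product law on finitely many finite chains. We label the support of $\nu_i$ by the \emph{levels} $1,\dots,n_i$, and write $v_i(a):=\nu_i(x_i\le a)$, with $v_i(0)=0$. Fix $\eta\in(0,1/2]$. We call $\nu$ \emph{$\eta$-coarse} if
\begin{equation}\label{eq:coarse}
\nu_i(a)\ge\eta\,v_i(a),\quad\text{or equivalently}\quad v_i(a-1)\le(1-\eta)v_i(a),\qquad\text{for all }i,a.
\end{equation}
To \emph{fix} a coordinate is to condition on its value. To \emph{trim} it is to condition on $x_i>a$ for some $a<n_i$. Both operations preserve \eqref{eq:coarse}. A \emph{down-set} is a set that is closed under decreasing coordinates. It is \emph{$i$-free} if membership does not depend on $x_i$.

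\subsection{A second moment bound for threshold queries}

Draw $x\sim\nu$ and explore it by a bounded number of queries. At time $t$, we use the past $\Fcal_{t-1}$ to choose a coordinate $i_t$, a threshold $a_t$, a sign $s_t\in\{-1,1\}$ and an $i_t$-free down-set $D_t$. We then learn whether $x_{i_t}\le a_t$. If so, we also learn $x_{i_t}$. Each query thus fixes or trims a coordinate, and the conditional law remains a product law. Put
\[
\theta_t:=\Prob(x_{i_t}\le a_t\mid\Fcal_{t-1}),\qquad \xi_t:=\one\{x_{i_t}\le a_t\}-\theta_t,\qquad w_t:=\theta_t(1-\theta_t).
\]
These quantities are zero once the exploration has stopped.

\begin{lemma}\label{lem:query}
If $W\ge1$ and $\sum_tw_t\le W$ surely, then $\big\|\sum_ts_t\xi_t\one_{D_t}\big\|_2\le3W^{3/4}$.
\end{lemma}

The summands are not martingale differences, because $\one_{D_t}$ depends on coordinates that have not been seen. Monotonicity controls the cross terms.

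\begin{proof}
The diagonal terms of the second moment sum to at most $W$. Let $t<u$, and condition on $\Fcal_{u-1}$ and on all coordinates other than $i_u$. Then $\one_{D_u}$ is constant. Both $\xi_u$ and $\one_{D_t}$ are nonincreasing in $x_{i_u}$, and $\xi_u$ has mean zero, so their product has nonnegative conditional mean. It follows that
\[
\big|\E[s_t\xi_t\one_{D_t}\,s_u\xi_u\one_{D_u}]\big|\le\E\big[|\xi_t|\,\one_{D_t}\,\xi_u\big].
\]
The $\xi_u$ are martingale differences with conditional variances $w_u$. Summing over $u>t$ therefore gives at most
\[
\E\Big[|\xi_t|\,\Big|\sum_{u>t}\xi_u\Big|\Big]\le\sqrt W\,\E|\xi_t|=2\sqrt W\,\E w_t .
\]
The second moment is at most $W+4W^{3/2}\le9W^{3/2}$.
\end{proof}

\subsection{Making an event regular}

\begin{definition}
An event $A$ is \emph{$\kappa$-regular} for an $\eta$-coarse law $\nu$ if, for every coordinate $i$, all levels $a<b$ and every $i$-free down-set $D$,
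\begin{equation}\label{eq:regular}
\big|\nu(A\cap D\mid x_i=a)-\nu(A\cap D\mid x_i=b)\big|\le\min\Big\{\kappa,\ \frac{64}{\eta}e^{-\eta a/5}\Big\}.
\end{equation}
\end{definition}

The second bound makes the errors summable over levels. This is what removes the dependence on $K$ from Theorem~\ref{thm:cond}.

\begin{lemma}\label{lem:regular}
Let $\nu$ be $\eta$-coarse, let $\nu(A)\ge\varepsilon$, and let $0<\kappa\le\varepsilon/44$. By fixing at most $4(\eta\varepsilon)^{-1}\{384/(\kappa\eta\varepsilon)\}^4$ coordinates and trimming others, one can obtain a law $\nu'$ such that $\nu'(A)\ge\varepsilon/4$ and $A$ is $\kappa$-regular for $\nu'$.
\end{lemma}

\begin{proof}
For a product law $\nu$ and $1\le a<n_i$, define the defect
\[
d_i(a):=\max_D\big|\nu(A\cap D\mid x_i\le a)-\nu(A\cap D\mid x_i>a)\big|,
\]
where $D$ ranges over $i$-free down-sets. Set $d_i(0)=d_i(n_i)=0$. Let $\kappa_1:=\kappa\eta/16$ and $W:=\{24/(\kappa_1\varepsilon)\}^4$.

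\emph{Step 1: making all defects small.} As long as the current conditional law has a defect $d_i(a)>\kappa_1$, query $(i,a)$. Choose the down-set and the sign so that
\[
\E[\one_A\,s_t\xi_t\one_{D_t}\mid\Fcal_{t-1}]=w_t\,d_i(a)\ge\kappa_1w_t .
\]
Abort as soon as $\sum_tw_t>W-1$. The exploration ends because each query shrinks the support, and $\sum_tw_t\le W$ surely. Lemma~\ref{lem:query} gives $\kappa_1\E\sum_tw_t\le3W^{3/4}$. So the probability of aborting is at most $6/(\kappa_1W^{1/4})=\varepsilon/4$.

By \eqref{eq:coarse}, $1-\theta_t\ge\eta$. The expected number of fixed coordinates is thus $\E\sum_t\theta_t\le W/\eta$, and the number exceeds $4W/(\eta\varepsilon)$ with probability at most $\varepsilon/4$. Hence some outcome of the exploration does not abort, fixes at most $4W/(\eta\varepsilon)$ coordinates, and gives $A$ conditional probability at least $\varepsilon/2$. From now on $\nu$ denotes the conditional law at this outcome. All its defects are at most $\kappa_1$.

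\emph{Step 2: making the defects decay.} For each integer $m$ with $2^{-m}<\kappa_1$, let $\theta_{i,m}$ be the largest $v_i(a)$ for which $d_i(a)>2^{-m}$, or zero if there is none. Put $W_m:=\sum_i\theta_{i,m}(1-\theta_{i,m})$. Query these thresholds, one per coordinate, with the down-sets and signs that attain their defects under $\nu$. Lemma~\ref{lem:query} gives $2^{-m}W_m\le3(W_m\vee1)^{3/4}$, and so $\sum_i\theta_{i,m}\le81\cdot2^{4m}/\eta$. Define $\tau_i:=\sum_m2^{-5m}\theta_{i,m}$. Then
\[
\sum_i\tau_i\le162\kappa_1/\eta\le11\kappa\le\varepsilon/4 .
\]
If $d_i(a)>0$, choose $m$ with $2^{-m}<d_i(a)\le2^{1-m}$. This shows that $\tau_i\ge(d_i(a)/2)^5v_i(a)$, that is,
\begin{equation}\label{eq:decay}
d_i(a)\le2\big(\tau_i/v_i(a)\big)^{1/5}.
\end{equation}
Let $T:=\{x:v_i(x_i)>\tau_i\text{ for all }i\}$ and $\nu':=\nu(\cdot\mid T)$. This only trims coordinates. Since $\nu(T^c)\le\sum_i\tau_i$, we have $\nu'(A)\ge\varepsilon/4$.

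\emph{Step 3: checking regularity.} For an $i$-free down-set $D$, let $\Gamma(a):=\Cov_\nu(\one_{A\cap D},\one\{x_i\le a\})$. Then $|\Gamma(a)|\le v_i(a)d_i(a)$, so
\[
\big|\nu(A\cap D\mid x_i=a)-\nu(A\cap D)\big|=\frac{|\Gamma(a)-\Gamma(a-1)|}{\nu_i(a)}\le\frac{d_i(a)+d_i(a-1)}\eta .
\]
The $k$th level that survives the trimming has $v_i\ge e^{\eta(k-1)}\tau_i$. By \eqref{eq:decay}, at this level the last display is at most
\[
e_k:=(2/\eta)\min\{\kappa_1,\,4e^{-\eta k/5}\}.
\]
For $k=1$ this uses only the bound $\kappa_1$ on the defects.

Let $T_{-i}$ be defined like $T$, without the condition on $x_i$. Its complement is a down-set, $\nu(T_{-i})\ge1/2$, and
\[
\one_{D\cap T_{-i}}=\one_{D\cup T_{-i}^c}-\one_{T_{-i}^c}.
\]
For a surviving level $a$, we have $\nu'(A\cap D\mid x_i=a)=\nu(A\cap D\cap T_{-i}\mid x_i=a)/\nu(T_{-i})$. Its values at the $k$th and $l$th surviving levels, $k<l$, thus differ by at most $4(e_k+e_l)\le8e_k$. This is \eqref{eq:regular}.
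\end{proof}

\subsection{From approximate to exact positive dependence}

Regularity gives additive errors, whereas the PRDS inequalities must also hold on sets of extremely small probability. For these sets we mix in laws that favor low levels. Superuniformity limits the weight of such a law: if it inflates the lower tail by a factor $L$, its weight must be of order $1/L$ or less. The next lemma shows that the inflation increases the probability of a small down-set by a factor of order $L$. The factor improves to $L^2$ for the part of the set that no single coordinate explains.

\begin{lemma}\label{lem:small}
Let $L\ge8$ be an integer and $\phi_L(v):=\min\{Lv,\sqrt v\}$. Let $V$ be uniform on $[0,1]^m$, and let $D$ be a Borel down-set with $p:=\Prob(V\in D)\le L^{-13}$. Let $p_L$ be the probability of $D$ when the coordinates are independent with distribution function $\phi_L$. Define the initial intervals $B_l:=\{t:\Prob(V\in D\mid V_l=t)\ge L^{-6}\}$, of lengths $|B_l|$. Then
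\[
\textnormal{(i)}\ \ p\le\frac{3p_L}L,\qquad
\textnormal{(ii)}\ \ \sum_l|B_l|\le2L^6p,\qquad
\textnormal{(iii)}\ \ \Prob(V\in D,\ V_l\notin B_l\text{ for all }l)\le\frac{4p_L}{L^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{sec:small-proof}.

\begin{lemma}\label{lem:repair}
Let $L_0$ be the smallest power of two that is at least $10^{14}\varepsilon^{-2}\eta^{-6}$. Suppose that $\nu$ is $\eta$-coarse, $\nu(A)\ge\varepsilon$, and $A$ is $L_0^{-14}$-regular for $\nu$. Then there is a law $\mu$ with the same one-dimensional marginals as $\nu$ such that $\mu(A)\ge1/(1+2\eta)$, and $\mu(D\mid x_i=a)$ is nonincreasing in $a$ for every $i$ and every down-set $D$.
\end{lemma}

\begin{proof}
\emph{Step 1: a scale for each pair of adjacent levels.} For $1\le a<n_i$, take the largest power of two not exceeding $\min\{v_i(a)^{-1/2},e^{\eta a/75}\}$, and let $L_{i,a}$ be the maximum of this number and $L_0$. Since $L_0\ge64/\eta$, \eqref{eq:regular} implies that, for $i$-free down-sets $D$,
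\begin{equation}\label{eq:adjacent}
\big|\nu(A\cap D\mid x_i=a)-\nu(A\cap D\mid x_i=a+1)\big|\le L_{i,a}^{-14}.
\end{equation}
Call $(i,a)$ \emph{rare} if $v_i(a)\le L_{i,a}^{-2}$, and \emph{common} otherwise. A common pair has $L_{i,a}=L_0$. By \eqref{eq:coarse}, $v_i(a)\le e^{-\eta(n_i-a)}$, so
\[
\sum_aL_{i,a}^{-1/4}\le2^{1/4}\sum_a\big(v_i(a)^{1/8}+e^{-\eta a/300}\big)\le400/\eta .
\]
Thus $t_i(a):=1+(\eta/400)\sum_{a\le b<n_i}L_{i,b}^{-1/4}$ is decreasing in $a$, with values in $[1,2]$.

\emph{Step 2: the mixture.} Densities on coordinate $i$ are taken with respect to $\nu_i$. Define two such densities by
\[
\psi_{i,L}(a):=\frac{\phi_L(v_i(a))-\phi_L(v_i(a-1))}{\nu_i(a)},\qquad
\chi_i(a):=\frac{\sqrt{1-v_i(a-1)}-\sqrt{1-v_i(a)}}{\nu_i(a)}.
\]
The first is nonincreasing with values in $[1/2,L]$. The second is nondecreasing with values in $[1/2,\eta^{-1/2}]$. Let $F_i(a):=\nu(A\mid x_i=a)/\nu(A)$ be the marginal density of $\nu(\cdot\mid A)$.

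We introduce product laws $\nu^z$, with marginal densities $r_i^z$ and weights $m_z$. The index $z$ is one of the finitely many values $L$ taken by the $L_{i,a}$, or one of the symbols $*,+,-$:
\begin{align*}
r_i^L&\propto\psi_{i,L}\,t_i, & m_L&:=\eta L^{-5/4}/32,\\
r_i^*&\propto\chi_i\,(3-t_i), & m_*&:=\eta^2/2,\\
m_+r_i^+&:=\eta-\textstyle\sum_Lm_Lr_i^L+1-F_i, & m_+&:=\eta-\textstyle\sum_Lm_L,\\
m_-r_i^-&:=\eta-m_*r_i^*, & m_-&:=\eta-m_* .
\end{align*}
The normalizing constants in the first two lines lie in $[1,2]$. Hence $r_i^L$ is nonincreasing and at most $2L$, while $r_i^*$ is nondecreasing and at most $2\eta^{-1/2}$.

Fix $(i,a)$ with $a<n_i$. Write $L=L_{i,a}$ and $\Delta_z:=m_z\{r_i^z(a)-r_i^z(a+1)\}$. The definition of $t_i$ gives
\[
\Delta_L\ge\frac{\eta^2L^{-1/2}}{25600}\cdot\frac{\psi_{i,L}(a)}L,\qquad
-\Delta_*\ge\frac{\eta^3L^{-1/4}}{3200}.
\]
For a rare pair, $\psi_{i,L}(a)=L$. Since $L^{1/2}\ge10^7/(\varepsilon\eta^3)$, we obtain
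\begin{equation}\label{eq:slack}
-\varepsilon\Delta_*\ge\frac{100}L,\qquad
\varepsilon\Delta_L\ge\begin{cases}100/L&\text{if $(i,a)$ is rare},\\ 100/L^2&\text{if $(i,a)$ is common}.\end{cases}
\end{equation}

The functions $r_i^\pm$ have mean one, and $r_i^-$ is nonnegative and nonincreasing. The function $r_i^+$ is nonnegative, because $\sum_{L'}m_{L'}r_i^{L'}\le(\eta/16)\sum_{j\ge0}2^{-j/4}\le\eta/2$ and $|F_i-1|\le L_0^{-14}/\varepsilon\le\eta/2$. It is nondecreasing, because $|F_i(a)-F_i(a+1)|\le L^{-14}/\varepsilon\le\Delta_L$. All the laws $\nu^z$ are therefore well defined. Set
\[
\mu:=\frac1{1+2\eta}\Big(\nu(\cdot\mid A)+\sum_zm_z\nu^z\Big).
\]
Since $F_i+\sum_zm_zr_i^z=1+2\eta$, this is a probability law with the same marginals as $\nu$. Also $\mu(A)\ge1/(1+2\eta)$.

\emph{Step 3: reduction to a covariance bound.} The sections of a down-set shrink as $x_i$ increases, so it suffices to consider an $i$-free down-set $D$. Let $p:=\nu(D)$. Let $f$ be the value of $\one_A$ at $x_i=a$ minus its value at $x_i=a+1$, viewed as a function of the other coordinates. Then $|f|\le1$, and $\E_\nu f/\nu(A)+\sum_z\Delta_z=0$. It follows that
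\begin{equation}\label{eq:difference}
(1+2\eta)\big\{\mu(D\mid x_i=a)-\mu(D\mid x_i=a+1)\big\}
=\frac{\Cov_\nu(f,\one_D)}{\nu(A)}+\sum_z\Delta_z\{\nu^z(D)-p\}.
\end{equation}
Every term of the last sum is nonnegative. Indeed, if the densities of $\nu^z$ are nonincreasing, both factors are nonnegative. If they are nondecreasing, both are nonpositive. So it is enough to prove
\begin{equation}\label{eq:goal}
|\Cov_\nu(f,\one_D)|\le-\varepsilon\Delta_*\{p-\nu^*(D)\}+\varepsilon\Delta_L\{\nu^L(D)-p\}.
\end{equation}

\emph{Step 4: down-sets with $p\ge L^{-13}$.} We use a standard squaring argument \citep[Chapter 2]{grimmett}. Let $y,y'$ be independent draws from the product law with densities $\chi_j$. Their coordinatewise minimum has law $\nu$. If it lies outside $D$, then so do $y$ and $y'$. As $\nu^*$ is stochastically larger than the law of $y$, we get $\nu^*(D^c)\ge\sqrt{1-p}$, and hence
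\[
p-\nu^*(D)\ge\sqrt{1-p}-(1-p)\ge p\sqrt{1-p}/2 .
\]
By \eqref{eq:slack}, the right side of \eqref{eq:goal} is at least $50p\sqrt{1-p}/L$. By \eqref{eq:adjacent} and $|f|\le1$, the left side is at most $2\min\{L^{-14},1-p\}$. This is at most $2L^{-7}\sqrt{1-p}$, which proves \eqref{eq:goal} for $p\ge1/2$. It is at most $2p/L$ when $p\ge L^{-13}$, which proves \eqref{eq:goal} for $L^{-13}\le p<1/2$.

\emph{Step 5: down-sets with $p<L^{-13}$.} Represent each $x_l$, $l\ne i$, as the quantile transform of a uniform variable, and apply Lemma~\ref{lem:small}. The law $\nu^L$ is stochastically smaller than the product law with densities $\psi_{l,L}$, so $\nu^L(D)\ge p_L$. Part (i) gives $p\le3\nu^L(D)/L$, and hence $\nu^L(D)-p\ge\nu^L(D)/2$.

If $(i,a)$ is rare, then $|\Cov_\nu(f,\one_D)|\le2p\le6\nu^L(D)/L$, and \eqref{eq:goal} follows from \eqref{eq:slack}.

Suppose that $(i,a)$ is common. Then $L=L_0$, and both $\nu_i(a)$ and $\nu_i(a+1)$ are at least $\eta L^{-2}\ge L^{-3}$. We claim that, for every $l\ne i$, level $b$ and $i$-free down-set $D'$,
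\begin{equation}\label{eq:second}
\big|\E_\nu[f\one_{D'}\mid x_l=b]\big|\le5L^{-11}.
\end{equation}
Replacing $D'$ by its section at $x_l=b$, we may assume that it is also $l$-free. The conditional expectation equals
\[
\frac{\nu(A\cap D'\cap\{x_i=a\}\mid x_l=b)}{\nu_i(a)}-\frac{\nu(A\cap D'\cap\{x_i=a+1\}\mid x_l=b)}{\nu_i(a+1)}.
\]
Each of the sets $D'\cap\{x_i=a\}$ and $D'\cap\{x_i=a+1\}$ is a difference of two nested $l$-free down-sets. By regularity in coordinate $l$, the display changes by at most $4L^{-11}$ as $b$ varies. Its average over $b$ is $\E_\nu[f\one_{D'}]$, which is at most $L^{-14}$ in absolute value. This proves \eqref{eq:second}.

Each interval $B_l$ in Lemma~\ref{lem:small} corresponds to an initial set of levels of coordinate $l$. Split $D$ according to the first $l$ with $x_l\in B_l$, if there is one. The $l$th piece is the intersection of $\{x_l\in B_l\}$ with the difference of the down-sets $D$ and $D\cap\bigcup_{j<l}\{x_j\in B_j\}$. Now \eqref{eq:second} and parts (ii) and (iii) give
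\[
|\Cov_\nu(f,\one_D)|\le|\E_\nu[f\one_D]|+p\,|\E_\nu f|
\le10L^{-11}\cdot2L^6p+\frac{4p_L}{L^2}+L^{-14}p\le\frac{25\,\nu^L(D)}{L^2}.
\]
Together with \eqref{eq:slack}, this proves \eqref{eq:goal} in the last case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

\begin{proof}
Put $\eta:=\delta/6$. For $i\in S$, write $P_i=q_i(V_i)$, where $q_i$ is the quantile function of $P_i$ and the $V_i$ are independent uniforms. Then $q_i(v)\ge v/\lambda$. Write $V_i=(1-\eta)^{k_i+\zeta_i}$, where $k_i$ is a nonnegative integer and $\zeta_i\in[0,1)$. The exponent is exponentially distributed, so $k_i$ and $\zeta_i$ are independent, and $\Prob(k_i\ge k)=(1-\eta)^k$.

By Fubini's theorem, we can choose values of $(\zeta_i)_{i\in S}$ and $(P_j)_{j\notin S}$ for which $A$ has conditional probability at least $\varepsilon$. Condition also on $k_i\le n$ for all $i\in S$, with $n$ so large that $A$ still has probability at least $\varepsilon/2$. Order the values of each $k_i$ in reverse. We obtain an $\eta$-coarse product law, and each $P_i$ is a nondecreasing function of its level. At the level $k_i=k$ we have $P_i\ge(1-\eta)^{k+1}/\lambda$, whereas the distribution function of the level is at most $(1-\eta)^k$. Thus
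\begin{equation}\label{eq:marginal}
\Prob(P_i\le u)\le\lambda u/(1-\eta)\qquad\text{for all }u\in[0,1].
\end{equation}
Trimming preserves this inequality.

Let $L_0$ be the constant of Lemma~\ref{lem:repair} with $\varepsilon/8$ in place of $\varepsilon$. Apply Lemma~\ref{lem:regular} with $\varepsilon/2$ in place of $\varepsilon$ and with $\kappa=L_0^{-14}$. Let $S'$ be the set of coordinates in $S$ that it does not fix. Then $|S\setminus S'|$ is bounded by a polynomial in $1/(\varepsilon\delta)$. Next apply Lemma~\ref{lem:repair}, and map the levels back to p-values. The resulting law $\mu$ has $\mu(A)\ge1/(1+2\eta)$ and satisfies \eqref{eq:marginal} on $S'$. It is PRDS on $S'$, because the map is nondecreasing in each coordinate and each value of $P_i$ corresponds to an interval of levels.

Finally, let $Q$ be the mixture that gives weight $(1-\eta)/\lambda$ to $\mu$ and the remaining weight to the point $(1,\dots,1)$. By \eqref{eq:marginal}, $Q$ is superuniform on $S'$. The added point lies in every nonempty increasing set and affects only the conditional law given $P_i=1$, so $Q$ is PRDS on $S'$. Moreover,
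\[
Q(A)\ge\frac{1-\eta}{(1+2\eta)\lambda}\ge\frac1{(1+\delta)\lambda}.\qedhere
\]
\end{proof}

\begin{remark}[Seeds computed from the p-values]
Suppose that a statistic $u(\Pvec)$ is uniform when the p-values are independent uniforms. Apply Theorem~\ref{thm:cond} to the event $\{u(\Pvec)\le\varepsilon\}$. There is a PRDS law, with all but $C(\varepsilon,\delta)$ hypotheses true, under which $u(\Pvec)\le\varepsilon$ with probability at least $1/(1+\delta)$. So no function of the p-values is close to uniform across the PRDS model, even when almost all hypotheses are true.
\end{remark}

\section{Deterministic procedures control the FDP}\label{sec:fdp}

We now apply Theorem~\ref{thm:cond} to the event that a procedure makes too many false discoveries.

\begin{theorem}\label{thm:fdp}
Let $\Dcal$ be a deterministic PRDS-valid procedure, and let $\varepsilon,\delta\in(0,1)$. If $\Pvec$ is $\lambda$-independent on $S$, then
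\begin{equation}\label{eq:fdp}
\Prob\big(|\Dcal\cap S|>(1+\delta)\lambda\alpha|\Dcal|+C(\varepsilon,\delta)\big)<\varepsilon .
\end{equation}
In particular, for independent p-values,
\[
\Prob\big(\FDP>\alpha+2\delta\ \text{ and }\ |\Dcal|\ge C(\varepsilon,\delta)/\delta\big)<\varepsilon .
\]
Consequently, $\FDP\le\alpha+o_\Prob(1)$ along any sequence of such procedures and independent p-values for which $|\Dcal|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Since $\Dcal$ is deterministic, the event in \eqref{eq:fdp} is $\{\Pvec\in A\}$ for a Borel set $A$. Suppose that it has probability at least $\varepsilon$, and take $S'$ and $Q$ from Theorem~\ref{thm:cond}. At every point of $A$ we have $|\Dcal\cap S'|>(1+\delta)\lambda\alpha|\Dcal|$. Under $Q$, with null set $S'$, we therefore get $\FDR>(1+\delta)\lambda\alpha\,Q(A)\ge\alpha$. This contradicts validity. The other claims follow by taking $S=\Ncal$ and $\lambda=1$.
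\end{proof}

Determinism cannot be dropped. The procedure that rejects everything when $U\le\alpha$, and nothing otherwise, is valid under any dependence, and it violates \eqref{eq:fdp} for small $\varepsilon,\delta$ under the global null when $K$ is large. The additive constant is also needed, since under the independent uniform global null BH has $\FDP=1$ with probability $\alpha$. Section~\ref{sec:indep} shows that validity under independence alone is not enough.

\begin{remark}[Choosing a method after seeing the data]
Suppose that an analyst runs $m$ deterministic PRDS-valid procedures on independent p-values and reports any one of the outputs. By a union bound, the reported set satisfies \eqref{eq:fdp}, for $S=\Ncal$ and $\lambda=1$, with the constant $C(\varepsilon/m,\delta)$. For fixed $m$, its FDP is thus at most $\alpha+o_\Prob(1)$ when its size diverges.
\end{remark}

\begin{remark}[Other error rates]
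The argument is not specific to the FDR. Suppose that a deterministic procedure has $\Prob(\FDP>\gamma)\le\alpha$ under every superuniform PRDS law, and choose $\delta\in(0,1)$ with $(1+\delta)\alpha<1$. The same proof gives $\Prob(|\Dcal\cap\Ncal|>\gamma|\Dcal|+C(\varepsilon,\delta))<\varepsilon$ under independence, for every $\varepsilon\in(0,1)$.
\end{remark}

\section{Randomization improves BH beyond all deterministic procedures}\label{sec:sep}

\subsection{The U-BH procedure}

Let $P_{(1)}\le\dots\le P_{(K)}$ be the ordered p-values. The BH discovery set $\Dcal_\BH$ consists of the hypotheses with the $k^*$ smallest p-values, where $k^*:=\max\{k:P_{(k)}\le\alpha k/K\}$ and $\max\emptyset:=0$.

\begin{fact}[\citealp{by}; see also \citealp{br}]\label{fact:bh}
If the p-values are superuniform and PRDS on $\Ncal$, then BH has $\FDR\le\alpha|\Ncal|/K$.
\end{fact}

The \emph{U-BH procedure} returns $\Dcal_\BH$ if $k^*\in\{0,K\}$. Otherwise, it chooses a target $r\in\{k^*+1,\dots,K\}$, which may depend on the p-values. It rejects the hypotheses with the $r$ smallest p-values, with ties broken by index, if
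\[
U\le\frac{\alpha k^*r}{K(r-k^*)},
\]
and it returns $\Dcal_\BH$ otherwise. When the right side is at most one, this is the stochastic rounding \citep{xr} of $K/(\alpha k^*)-1$ onto the two thresholds $K/(\alpha r)$ and $K/(\alpha k^*)$. It spends the budget $\alpha(K-|\Ncal|)/K$ that Fact~\ref{fact:bh} leaves unused, as do the deterministic methods of \citet{sg} and \citet{anchored}.

\begin{proposition}\label{prop:ubh}
U-BH is PRDS-valid, and $\Dcal_\UBH\supseteq\Dcal_\BH$.
\end{proposition}

\begin{proof}
The inclusion holds by construction. Enlarging $\Dcal_\BH$ to a set of size $r$ increases the FDP by at most
\[
|\Dcal_\BH\setminus\Ncal|\Big(\frac1{k^*}-\frac1r\Big)\le(K-|\Ncal|)\frac{r-k^*}{k^*r}.
\]
Given $\Pvec$, the expected increase is therefore at most $\alpha(K-|\Ncal|)/K$. Now add the bound in Fact~\ref{fact:bh}.
\end{proof}

\subsection{Comparison with deterministic procedures}

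In the \emph{two-groups model}, each hypothesis is independently false with probability $\pi_1=1-\pi_0\in(0,1)$. Given $\Ncal$, the p-values are independent, the nulls are uniform, and the others have distribution function $G$. We call the model \emph{regular} if $G$ has a continuous, strictly decreasing density $g$ on $(0,1)$ with $g(0+)=\infty$, and $G(u)=O(u^\gamma)$ as $u\to0$ for some $\gamma>0$. One-sided tests of $N(0,1)$ against $N(\vartheta,1)$, $\vartheta>0$, give regular models.

Let $H(u):=\pi_0u+\pi_1G(u)$, with density $h$, and let $b\in(0,1)$ be the unique positive solution of $H(\alpha b)=b$. By the Glivenko--Cantelli theorem and strict concavity, as in \citet{gw},
\begin{equation}\label{eq:bhlimit}
k^*/K\to b,\qquad|\Dcal_\BH\setminus\Ncal|/K\to(1-\alpha\pi_0)b
\end{equation}
in probability as $K\to\infty$. We define $\mathrm{Pow}(\Dcal):=\E|\Dcal\setminus\Ncal|/(\pi_1K)$.

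\begin{theorem}\label{thm:sep}
Fix a regular two-groups model. Let $(\Dcal_K)$ be any sequence of deterministic PRDS-valid procedures, which may be designed with knowledge of the model. Then
\begin{equation}\label{eq:detbound}
\Prob\Big(\frac{|\Dcal_K|}K>\frac b{1-b}\Big)\to0 .
\end{equation}
Run U-BH with the target $r=K$. If $b<\alpha/(1+\alpha)$, then $\lim\E|\Dcal_\UBH|/K>\limsup\E|\Dcal_K|/K$. If $b\le\alpha\pi_1/(1+\alpha)$, then
\[
\lim_{K\to\infty}\mathrm{Pow}(\Dcal_\UBH)\ >\ \frac1{\pi_1}\Big\{(1-\alpha\pi_0)b+\frac{b^2}{1-b}\Big\}\ \ge\ \limsup_{K\to\infty}\mathrm{Pow}(\Dcal_K).
\]
\end{theorem}

\begin{proof}
Let $c:=h(\alpha b)$ and
\[
j:=\int_0^1(h(u)-c)_+\,du=b(1-\alpha c)\in(0,b).
\]
Given the p-values, place each $i$ in an auxiliary set $S$ independently with probability $\min\{1,c/h(P_i)\}$. Then $|S|/K\to1-j$ in probability. Given $S$, the p-values are independent, and those in $S$ have density $\min\{h,c\}/(1-j)$. So they are $\lambda$-independent on $S$ with $\lambda:=c/(1-j)$. We have
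\[
1-\lambda\alpha=\frac{j(1-b)}{b(1-j)}>0,\qquad\frac j{1-\lambda\alpha}=\frac{(1-j)b}{1-b}<\frac b{1-b}.
\]
Since $|\Dcal_K|\le|\Dcal_K\cap S|+K-|S|$, Theorem~\ref{thm:fdp} gives
\[
\{1-(1+\delta)\lambda\alpha\}\,|\Dcal_K|\le K-|S|+C(\varepsilon,\delta)
\]
with probability at least $1-\varepsilon$. Fix a small enough $\delta$, let $K\to\infty$, and then let $\varepsilon\to0$. This proves \eqref{eq:detbound}.

The posterior probability that hypothesis $i$ is false is $1-\pi_0/h(P_i)$, which decreases in $P_i$. As BH rejects the smallest p-values,
\[
\E|\Dcal_K\setminus\Ncal|\le\E|\Dcal_\BH\setminus\Ncal|+\E(|\Dcal_K|-k^*)_+ .
\]
By \eqref{eq:bhlimit} and \eqref{eq:detbound}, the last term is at most $Kb^2/(1-b)+o(K)$. This is the stated upper bound on power.

Under either condition on $b$, U-BH rejects all hypotheses with conditional probability tending to $\alpha b/(1-b)<1$. Hence $\E|\Dcal_\UBH|/K\to(1+\alpha)b$, which exceeds $b/(1-b)$ when $b<\alpha/(1+\alpha)$. Also,
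\[
\pi_1\,\mathrm{Pow}(\Dcal_\UBH)\to(1-\alpha\pi_0)b+\frac{\alpha b}{1-b}\{\pi_1-(1-\alpha\pi_0)b\}.
\]
If $b\le\alpha\pi_1/(1+\alpha)$, then $\alpha\{\pi_1-(1-\alpha\pi_0)b\}>\alpha(\pi_1-b)\ge b$. This completes the proof.
\end{proof}

In the Gaussian model, $b\to0$ as $\vartheta\to0$, so the separation in power holds for all sufficiently weak signals. For example, take $\alpha=0.05$ and $\pi_1=0.3$, as in the simulations of \citet{xr}. The condition becomes $H(1/1400)\le1/70$, which holds for $0<\vartheta\le1.4$. As $\vartheta\to0$, the largest relative gain in limiting power over BH tends to zero for deterministic PRDS-valid procedures. For U-BH it tends to $\alpha\pi_1/(1-\alpha\pi_0)$.

\begin{remark}
With $r=K$, the gain is small and comes from rare runs that reject every hypothesis. We use this target to prove a separation and do not recommend it in practice. By Theorem~\ref{thm:fdp}, a user who insists on determinism and PRDS validity is asymptotically protected from such behavior when the p-values are independent.
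\end{remark}

\section{Randomization can be removed under independence}\label{sec:indep}

The separation is caused by the requirement of validity under positive dependence. Call a procedure \emph{valid under independence} if $\FDR\le\alpha$ whenever the p-values are independent and the nulls are superuniform, including when they are discrete.

\begin{theorem}\label{thm:indep}
Let $(\Dcal_K)$ be randomized procedures that are valid under independence. There are deterministic procedures $(\Dcal_K')$, also valid under independence, such that in every regular two-groups model
\[
\mathrm{Pow}(\Dcal_K')-\mathrm{Pow}(\Dcal_K)\to0,\qquad\big(\E|\Dcal_K'|-\E|\Dcal_K|\big)/K\to0 .
\]
\end{theorem}

The proof, in Appendix~\ref{sec:indep-proof}, runs the randomized procedure once in each cell of a fine grid and stores the results in a table. One table works for all product laws, because there are few such laws compared with the number of cells over which they spread their mass.

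Apply this construction to the procedure that rejects everything when $U\le\alpha$. The result is deterministic and valid under independence, and in a regular two-groups model it rejects everything with probability tending to $\alpha$. Its FDP is then close to $\pi_0$. So Theorem~\ref{thm:fdp} fails if PRDS validity is weakened to validity under independence.

\section{Conclusion}

Whether randomization can be removed from an FDR procedure depends on the dependence that the procedure must tolerate. Under independence, the p-values can supply the randomness, with no loss of limiting power in regular two-groups models. Under PRDS they cannot. Every deterministic PRDS-valid procedure then controls its realized FDP, asymptotically, on independent data with many discoveries. For weak signals, a randomized enlargement of BH is more powerful than all such procedures.

Two questions remain open. The first is the true size of $C(\varepsilon,\delta)$, and in particular whether it can be logarithmic in $1/\varepsilon$. The second is which smaller models of positive dependence still prevent the extraction of a seed. Our proof does not cover PRDS laws with exactly uniform nulls, or laws that are totally positive of order two.

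\appendix

\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:small}}\label{sec:small-proof}

\emph{Part (ii).} Put $c:=L^{-6}$, so that $p\le c^2/8$. Each interval has $|B_l|\le p/c\le c/8$. For any subfamily of the intervals with total length $s\le c$, Bonferroni's inequality and independence give
\[
p\ge cs-s^2/2\ge cs/2 .
\]
If the total length of all the intervals exceeded $c$, some subfamily would have $s\in(7c/8,c]$. This would give $p>7c^2/16$, a contradiction. So the display applies to the whole family, which proves (ii).

\emph{Two comparisons.} Let $u_0:=L^{-2}$. Write $V=X\wedge Y$ coordinatewise, where all coordinates of $X$ and $Y$ are independent. Here $Y_l$ is uniform on $(u_0,1]$. The variable $X_l$ is uniform on $[0,u_0]$ with probability $u_0$, and equals $1$ otherwise. Define
\[
\rho(x):=\Prob(x\wedge Y\in D).
\]
This function is nonincreasing, and $\E\rho(X)=p$. For $v>u_0$, put $z:=(v-u_0)/(1-u_0)=\Prob(Y_l\le v)$.

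First, let $Y'$ have independent coordinates with $\Prob(Y_l'\le v)=\sqrt z$. Then $Y$ has the law of the coordinatewise maximum of two independent copies of $Y'$, so $\rho(x)\le\Prob(x\wedge Y'\in D)^2$. The distribution function of $X_l\wedge Y_l'$ is $v$ for $v\le u_0$. For $v>u_0$ it is $u_0+(1-u_0)\sqrt z\le\sqrt v$, by concavity. It is thus at most $\phi_L$, and
\begin{equation}\label{eq:sqrt}
\E\sqrt{\rho(X)}\le p_L,\qquad\text{so that}\qquad\E\min\{\rho(X),L^{-4}\}\le L^{-2}p_L .
\end{equation}

Second, let $X'$ be the coordinatewise minimum of $L$ independent copies of $X$. The distribution function of $X_l'\wedge Y_l$ is at most $Lv$ for $v\le u_0$. For $v>u_0$ it is at most $1/L+(1-1/L)z$, which is the chord of $\sqrt v$ over $[u_0,1]$. It is again at most $\phi_L$. With the down-sets $D_s:=\{x:\rho(x)>s\}$, this gives
\begin{equation}\label{eq:min}
\int_0^1\Prob(X'\in D_s)\,ds=\E\rho(X')\le p_L .
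\end{equation}

\emph{Part (i).} For $s\ge L^{-4}$, Markov's inequality gives $\Prob(X\in D_s)\le L^{-9}$. Therefore
\[
\Prob(X'\in D_s)\ge1-\{1-\Prob(X\in D_s)\}^L\ge(L/2)\,\Prob(X\in D_s).
\]
By \eqref{eq:sqrt} and \eqref{eq:min}, $p\le L^{-2}p_L+2p_L/L\le3p_L/L$.

\emph{Part (iii).} Fix $s\ge L^{-4}$. Let $T_s:=\{x\in D_s:x_l\notin B_l\text{ for all }l\}$ and $\beta:=\Prob(X\in T_s)\le L^{-9}$. We claim that
\begin{equation}\label{eq:noboost}
\Prob(X\in T_s\mid X_l=t)\le L^{-2}\qquad\text{for all }l\text{ and }t\in[0,u_0]\cup\{1\}.
\end{equation}
The left side is zero if $t\in B_l$. For other $t\le u_0$, we have $\E[\rho(X)\mid X_l=t]=\Prob(V\in D\mid V_l=t)<L^{-6}$. For $t=1$, monotonicity gives $\E[\rho(X)\mid X_l=1]\le p\le L^{-6}$. Markov's inequality now proves \eqref{eq:noboost}.

Consider the orthogonal (Hoeffding) decomposition $\one_{T_s}(X)=\sum_{J\subseteq[m]}f_J$; see \citet[Chapter 8]{odonnell}. Its linear part is $\ell=\sum_l\{\Prob(X\in T_s\mid X_l)-\beta\}$. Put $\omega:=\E\ell^2=\E[\ell\,\one_{T_s}(X)]\le\beta$. The summands of $\ell$ are independent, centered, and bounded by $L^{-2}$. By H\"older's inequality,
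\[
\omega^4\le\beta^3\,\E\ell^4\le\beta^3(3\omega^2+L^{-4}\omega)\le\beta^3L^{-3}\omega,
\]
and hence $\omega\le\beta/L$.

From the $L$ copies of $X$ that define $X'$, form $L^m$ vectors by choosing one copy for each coordinate. Let $Z$ be the fraction of these vectors that lie in $T_s$. Then $\E Z=\beta$. Two random choices agree in each coordinate independently with probability $1/L$, so
\[
\E Z^2=\sum_JL^{-|J|}\,\E f_J^2\le\beta^2+\frac\omega L+\frac\beta{L^2}\le\frac{3\beta}{L^2}.
\]
If $Z>0$, then $X'\in D_s$. By the Cauchy--Schwarz inequality, $\beta^2\le\Prob(X'\in D_s)\,\E Z^2$, and so $\beta\le3L^{-2}\Prob(X'\in D_s)$.

Finally, $V_l\notin B_l$ implies $X_l\notin B_l$, because $V_l\le X_l$. By \eqref{eq:sqrt} and \eqref{eq:min}, the probability in (iii) is at most
\[
\E\min\{\rho(X),L^{-4}\}+\int_{L^{-4}}^1\Prob(X\in T_s)\,ds\le\frac{4p_L}{L^2}.
\]
This completes the proof. \qed

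\subsection{Proof of Theorem~\ref{thm:indep}}\label{sec:indep-proof}

Let $N:=\lceil\exp(K^{1/4})\rceil$. Assign $\Pvec$ to the cell $z(\Pvec)\in[N]^K$ with coordinates $\lceil NP_i\rceil\vee1$. Independently for each cell $z$, draw a uniform point of the cell and run $\Dcal_K$ on it with fresh randomness. Replace the output by $\emptyset$ in each of the following cases:
\begin{enumerate}
\item[(a)] an independent event of probability $1/K$ occurs;
\item[(b)] the output has fewer than $2K^{3/4}/\alpha$ elements;
\item[(c)] more than $K^{3/4}$ coordinates of $z$ satisfy $z_i/N>1-K^{-1/3}$.
\end{enumerate}
Call the result $T_z$. Each realization of the table $(T_z)$ defines a deterministic procedure $\Dcal_K':=T_{z(\Pvec)}$.

\emph{Validity.} If $|\Ncal|<2K^{3/4}$, then (b) gives $\FDP\le\alpha$ for every table. Suppose that $|\Ncal|\ge2K^{3/4}$ and that the p-values are independent with superuniform nulls. Let $q$ be the law of $z(\Pvec)$. In a cell not excluded by (c), at least $K^{3/4}$ nulls have $z_i/N\le1-K^{-1/3}$. For such a cell,
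\[
q(z)\le(1-K^{-1/3})^{K^{3/4}}\le\exp(-K^{5/12}).
\]
Consider the three sums
\begin{equation}\label{eq:sums}
\sum_zq(z)\frac{|T_z\cap\Ncal|}{|T_z|\vee1},\qquad
\sum_zq(z)\frac{|T_z\setminus\Ncal|}K,\qquad
\sum_zq(z)\frac{|T_z|}K .
\end{equation}
By Hoeffding's inequality, each differs from its mean over the table by more than $K^{-2}$ with probability at most $2\exp\{-2K^{-4}\exp(K^{5/12})\}$.

For each $\Ncal$, group the possible product laws $q$ by rounding their $NK$ marginal probabilities down to multiples of $1/(NK^3)$. Choose one law from each nonempty group. Two laws in the same group are within $K^{-2}$ in total variation. At most $2^K(NK^3+1)^{NK}$ pairs $(\Ncal,q)$ are chosen, and the logarithm of this number is $\exp\{O(K^{1/4})\}$. By a union bound, for all large $K$ there is a table for which the sums \eqref{eq:sums} are within $3K^{-2}$ of their means, simultaneously for all the pairs $(\Ncal,q)$ under consideration. Fix such a table.

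Let $\Pvec'$ be uniform in the cell of $\Pvec$. Its coordinates are independent. Its null coordinates are superuniform, because their distribution functions are piecewise linear and are at most $u$ at each grid point $u$. By the validity of $\Dcal_K$ and (a), the mean of the first sum in \eqref{eq:sums} is at most $\alpha(1-1/K)$. Thus the FDR of $\Dcal_K'$ is at most $\alpha(1-1/K)+3K^{-2}\le\alpha$ for large $K$. For the finitely many other $K$, let $\Dcal_K'$ reject nothing.

\emph{Power.} Fix a regular two-groups model. With probability tending to one, $|\Ncal|\ge2K^{3/4}$. Let $\bar g$ be the average of $g$ over each grid interval. The first interval contributes at most $2G(1/N)$ to $\|g-\bar g\|_1$. By monotonicity, the others together contribute at most $g(1/N)/N\le G(1/N)$. Given $\Ncal$, the total variation distance between the laws of $\Pvec$ and $\Pvec'$ is therefore at most $2K\,G(1/N)$, which tends to zero.

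Since $H(u)\ge u$, the expected number of coordinates counted in (c) is at most $K^{2/3}+K/N$. So (c) applies with probability tending to zero. Rules (a) and (b) remove $o(K)$ discoveries in expectation. After averaging over $\Ncal$, the means of the last two sums in \eqref{eq:sums} are thus within $o(1)$ of $\E|\Dcal_K\setminus\Ncal|/K$ and $\E|\Dcal_K|/K$. The same holds for the chosen table, which proves the theorem. \qed

\end{document}
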